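\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\qedsymbol}{$\blacksquare$}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\inn}{\mathit{in}}
\newcommand{\out}{\mathit{out}}

\title{Eliciting Social Knowledge from Recommenders with Hidden Stakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The community members who know most about a borrower often care whether that borrower receives a loan. We study a lender who can fund $K$ of $m$ borrowers and consults $n$ recommenders with private stakes, of any sign and size, in the decision. The lender knows only that at most a fraction $\beta$ of the recommenders have a stake in any one borrower. We design a randomized mechanism in which truthful reporting of beliefs and stakes is a strict ex post equilibrium, with an arbitrarily small budget for payments. It forgoes $O(K\min\{1,\beta\ln(em/K)\})$ in expected profit relative to a lender who observes all beliefs. We then prove that this rate is optimal among ex post incentive compatible mechanisms with bounded payments, however large the bound, for equally weighted recommenders, a fixed profit threshold in $(0,1)$, and $n$ at least a sufficiently large multiple of $\beta^{-2}$. Whereas earlier guarantees for budgeted elicitation weaken as private stakes grow, these bounds do not depend on the size of the stakes.
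\end{abstract}

\section{Introduction}

Lenders in low-income communities seldom have credit files on their applicants. The applicants' neighbors can supply much of the missing information, but these neighbors are also their relatives, friends and competitors. In a field experiment in India, \citet{HRR} found that entrepreneurs can identify the peers with high returns to capital. They also found that entrepreneurs tilt their reports toward themselves and those close to them when the reports determine who is funded.

\citet{YDP} formulate community-based lending as a problem of belief elicitation. Their truncated Winkler and VCG scoring mechanisms reward recommenders according to repayment outcomes, and are truthful for recommenders who care only about these rewards. The first question that they leave open, raised by lenders themselves, concerns recommenders who misreport to help friends.

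Later work gives reasons for pessimism. \citet{WYP} show that a mechanism with a finite budget that asks for beliefs cannot exactly implement a nontrivial decision rule when recommenders have outside interests. Their bounds on manipulation grow with the ratio of these interests to the budget. This ratio is large in lending, since a loan to a sister may be worth far more than any reward that a lender can offer. A liquidity constraint adds a further difficulty. A recommender with even one friend now has a reason to disparage \emph{every} other applicant. If each recommender has a friend, then none of the reports can be trusted.

In this paper, we determine the order of the loss that hidden stakes impose on a lender who requires exact truthfulness. Every recommender may have many friends and enemies, and the lender does not know who they are or how much they matter. We restrict only the concentration of stakes: the recommenders with a stake in any one borrower have total weight at most $\beta$, a bound known to the lender. We measure a mechanism by its \emph{regret}, the expected profit that it forgoes relative to making the best loans according to the true aggregate beliefs. With $m$ borrowers and at most $K$ loans, we obtain three results:
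\begin{enumerate}
\item A randomized mechanism, the \emph{pairwise flow mechanism}, in which truthful reporting is a strict ex post equilibrium and regret is $O(K\min\{1,\beta\ln(em/K)\})$. Payments are non-negative, and their total can be made as small as desired (Theorems~\ref{thm:ic} and~\ref{thm:upper}).
\item A matching lower bound, including the logarithm, for every ex post incentive compatible mechanism with bounded payments. This holds for all $K\le m$, for a fixed profit threshold in $(0,1)$, and for $n\ge 5\cdot10^4/\beta^2$ equally weighted recommenders (Theorem~\ref{thm:lower}).
\item Without a liquidity constraint, a simple deterministic mechanism has regret at most $\beta m$. With a single loan to make, a known impossibility theorem implies that deterministic, incentive compatible mechanisms with bounded payments can forgo all available profit (Theorems~\ref{thm:proxy} and~\ref{thm:det}).
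\end{enumerate}
Under the conditions of the second result, the optimal worst-case regret is therefore
\begin{equation*}
\Theta\Big(K\min\big\{1,\ \beta\ln(em/K)\big\}\Big)
\end{equation*}
for \emph{every} positive, finite payment budget. A larger budget can improve the guarantee by at most a constant factor. Our constants are large, and we have not tried to optimize them.

The mechanism starts from a uniform lottery and moves probability between pairs of borrowers. The flow between two borrowers uses only the beliefs of recommenders who declare that they are indifferent between the two. A recommender who declares a preference has the flow adjusted in her favor by at least as much as any lie about her beliefs could achieve. Her opinion of a rival thus counts against other rivals, but never against her friend or for him. The challenge is feasibility, because each pair works from a different version of the data. We meet this challenge by routing the flows through a sequence of increasingly selective lotteries and leaving a small reserve of probability at each.

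The lower bound makes no assumption of symmetry, continuity or ordinality. We show that among $k$ interested groups with suitably opposed stakes, an average group can shift the lottery in a random direction by only $O(K/k)$. Incentive compatibility then imposes the same limit on a group that has no stakes and only reports information. This is too little influence to locate the best borrowers.

Section~\ref{sec:related} reviews related work and Section~\ref{sec:prelim} gives the model. Section~\ref{sec:unconstrained} treats unconstrained liquidity. Section~\ref{sec:constrained} introduces the pairwise flow mechanism and proves the upper and lower bounds. Section~\ref{sec:conclusion} concludes.

\subsection{Related Work}\label{sec:related}

One line of work extends \emph{scoring rules} to experts who care about the decision. \citet{Boutilier} compensates an expert for interests that are known, or approximately known, to the principal. \citet{CMMW} elicit both values and beliefs through VCG payments, in order to maximize an objective that includes the values. For our lender the stakes are no part of the objective, and payments cannot grow with them. Closest in motivation are \citet{WYP}, discussed above, and \citet{Cowgill}, who elicits a forecast together with a bounded stake from one expert and studies the resulting rents. \citet{GMP} obtain information from biased experts without transfers, in a Bayesian model where the experts' signals can be checked against one another. We assume no relation between the beliefs of different recommenders.

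In \emph{impartial selection}, the agents are themselves the candidates and each is known to care about her own selection \citep{AFPT,HM}. Additive guarantees are studied by \citet{CCP} and \citet{CFHK}. The idea of comparing two agents using only the reports of third parties goes back to \citet{dCMT}. In our problem the mechanism must first learn whose reports to set aside, from recommenders who are free to conceal or invent an interest. \citet{BDD} study peer selection with friends and enemies, with a binary attribute that is commonly known to the agents. They show that efficiency and dominant-strategy incentive compatibility conflict when the network is unknown.

We also draw on \emph{randomized social choice} and \emph{differential privacy}. Our pairwise incentive argument is the one behind the two-alternative rules of \citet{Gibbard}. Lemma~\ref{lem:plane}(b) is a nonsmooth, two-dimensional relative of the decomposition of smooth cardinal rules by \citet{BBS}. Our reference lotteries are a capacity-constrained form of the exponential mechanism \citep{MT}, which by itself is only approximately truthful. Mixing in a strictly truthful component follows \citet{NST}, although here this component only breaks ties and does not need to outweigh any gain from lying. The last step of our lower bound, that a procedure with low sensitivity cannot track sampling noise, is familiar from lower bounds for private selection \citep{SU}.

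\section{Preliminaries}\label{sec:prelim}

We add stakes to the model of \citet{YDP}. There are borrowers $M=\{1,\ldots,m\}$ and recommenders $N=\{1,\ldots,n\}$. The \emph{type} of recommender $i$ is $\theta_i=(p_i,b_i)\in[0,1]^m\times\mathbb{R}^m$. Her \emph{belief} is that borrower $q$ would repay with probability $p_{iq}$, independently across borrowers. Her \emph{stake} $b_{iq}$ is the value that she receives if $q$ is given a loan. It may reflect kinship, rivalry, a promised kickback, or the fact that she is borrower $q$. The repayment outcome $o_q\in\{0,1\}$ is observed only if $q$ receives a loan.

The lender can make at most $K$ loans, with $1\le K\le m$, and has a \emph{profit threshold} $c\in[0,1]$. The lender aggregates beliefs as $B_q(p)=\sum_i w_ip_{iq}$, with weights $w_i>0$ that sum to one. A loan to $q$ yields expected profit $B_q(p)-c$. We fix $\beta\in(0,1)$ and assume throughout that $\max_i w_i\le\beta$.

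\begin{definition}[Dispersed stakes]
A type profile $\theta$ is \emph{$\beta$-dispersed} if $\sum_{i:\,b_{iq}\neq0}w_i\le\beta$ for every borrower $q$.
\end{definition}

\begin{definition}[Elicitation mechanism]
An \emph{elicitation mechanism} receives simultaneous reports $\hat\theta_i=(\hat p_i,\hat b_i)$ and selects, possibly at random, at most $K$ borrowers. It then makes payments that may depend on the reports, its own randomness, and the outcomes of the loans made. We write $x_q(\hat\theta)$ for the probability that $q$ receives a loan.
\end{definition}

The \emph{utility} of recommender $i$ is
\[
U_i(\theta_i,\hat\theta)=b_i\cdot x(\hat\theta)+\EX_{o\sim p_i}[\text{payment to }i],
\]
where the expectation also covers the randomness of the mechanism. We are interested in the following properties.
\begin{itemize}
\item \emph{Weak ex post incentive compatibility} (weak EPIC) requires
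\[
U_i(\theta_i,\theta)\ge U_i(\theta_i,(\hat\theta_i,\theta_{-i}))
\]
for every $\beta$-dispersed $\theta$, every $i$, and every $\hat\theta_i$. The deviation is unrestricted, but the profile from which it starts is dispersed. In this respect the concept differs from that of York et al., who quantify over all reports of others.
\item \emph{Strict EPIC} requires this inequality to be strict whenever $\hat\theta_i\ne\theta_i$.
\item \emph{Bounded payments} means that no payment exceeds some finite $P$ in absolute value. The bound may depend on all the parameters of the problem, but not on the reports. More strongly, a mechanism has \emph{budget $\alpha$} if its payments are always non-negative and total at most $\alpha$.
\item The \emph{worst-case regret} is the supremum, over $\beta$-dispersed $\theta$, of
\[
\max_{S\subseteq M,\,|S|\le K}\ \sum_{q\in S}(B_q(p)-c)\ -\ \sum_{q\in M}x_q(\theta)(B_q(p)-c).
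\]
The benchmark uses the true beliefs of all recommenders, including those with stakes. The regret of any lottery is at most $K(1-c)+Kc=K$.
\end{itemize}

\section{Unconstrained-Liquidity Setting: The Proxy Mechanism}\label{sec:unconstrained}

When $K=m$, a recommender can help a friend only through her report on that friend. The lender removes the reason to lie by making the best possible report on her behalf.

\begin{definition}[Proxy mechanism]
Fix $\alpha>0$. Let $\tilde p_{iq}$ equal $1$ if $\hat b_{iq}>0$, equal $0$ if $\hat b_{iq}<0$, and equal $\hat p_{iq}$ otherwise.
\begin{itemize}
\item Allocation: lend to $q$ if and only if $B_q(\tilde p)>c$.
\item Payment: for each $q$ with $\sum_{j\ne i}w_j\tilde p_{jq}>c$, pay recommender $i$ the amount $\frac{\alpha}{nm}\big(1-(\hat p_{iq}-o_q)^2\big)$.
\end{itemize}
\end{definition}

The event in which a payment is made is the \emph{no veto} event of York et al.

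\begin{theorem}\label{thm:proxy}
For $K=m$, the proxy mechanism is weak EPIC, has budget $\alpha$, and has worst-case regret at most $\beta m$.
\end{theorem}
\begin{proof}
The decision on $q$ depends on $i$'s report only through $\tilde p_{iq}$, and is nondecreasing in it. A truthful stake therefore maximizes $b_{iq}x_q$. Whether $i$ is paid for $q$ does not depend on her report, and if she is paid then the loan is made. Her expected payment is maximized at $\hat p_{iq}=p_{iq}$. There are at most $nm$ payments, each in $[0,\alpha/(nm)]$. Finally, $|B_q(\tilde p)-B_q(p)|\le\beta$ under truthful reports, so a wrong decision on $q$ costs at most $\beta$.
\end{proof}

\section{Constrained-Liquidity Setting: The Pairwise Flow Mechanism}\label{sec:constrained}

We now allow any $K\le m$. We first explain why randomization is needed, then construct and analyze the mechanism, and then prove the lower bound.

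\subsection{Failure of Deterministic Mechanisms}

Lending to the $K$ highest proxy scores is not truthful, since a recommender can help a friend by reporting a low belief on a rival. The problem is not specific to this rule.

\begin{theorem}\label{thm:det}
Let $m=n\ge2$, $K=1$ and $w_i=1/n$. Every deterministic, weak EPIC mechanism with bounded payments has worst-case regret at least $1-1/n-c$, even for $\beta=1/n$.
\end{theorem}
\begin{proof}
We use the following theorem of \citet{CFHK}. Suppose that a deterministic rule selects at most one vertex from each loopless directed graph on $n$ vertices, and that no vertex can affect its own selection by changing its outgoing edges. Then there is a graph with a vertex of indegree $n-1$ on which the rule selects either no vertex or a vertex of indegree zero.

Given a graph, set $p_{iq}=1$ if $(i,q)$ is an edge and $p_{iq}=0$ otherwise. Set $b_{ii}=2P+1$ and all other stakes to zero. These profiles are dispersed. A recommender who could obtain her own loan by changing her edges would gain from doing so, and hence the mechanism defines a rule of the kind above. On the graph given by the theorem, the mechanism earns at most zero while a profit of $1-1/n-c$ is available.
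\end{proof}

\subsection{The Pairwise Flow Mechanism}

\paragraph{Reserve borrowers.}
Following York et al., we add $K$ fictitious borrowers who represent unused loans. Their aggregate belief is always $c$, and all true and reported stakes in them are zero. Let $M^+$ be the enlarged set of borrowers, and let
\[
\mathcal{P}=\Big\{y\in[0,1]^{M^+}:\ \textstyle\sum_q y_q=K\Big\}.
\]
Every $y\in\mathcal P$ is the vector of marginals of a lottery over sets of size $K$. To see this, partition $[0,K)$ into half-open intervals of lengths $y_q$, draw $u$ uniformly from $[0,1)$, and select the intervals that contain $u,u+1,\ldots,u+K-1$ \citep{Madow}.

For a vector of \emph{scores} $s\in[0,1]^{M^+}$, define $\Reg(y,s)=\max_{y'\in\mathcal P}s\cdot y'-s\cdot y$. This is the lender's regret when $s=B(p)$. If $S$ is a set of $K$ highest-scoring borrowers and $s^*$ is the lowest score in $S$, then
\begin{equation}\label{eq:reg}
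\Reg(y,s)=\sum_{q\in S}(1-y_q)(s_q-s^*)+\sum_{q\notin S}y_q(s^*-s_q),
\end{equation}
and every factor on the right is non-negative.

\paragraph{Reference lotteries.}
Let $\sigma(u)=1/(1+e^{-u})$ and $h(u)=-u\ln u-(1-u)\ln(1-u)$. Set $\lambda_0=0$ and $\lambda_j=2^{j-1}$ for $j\ge1$, and let $J\ge0$ be the largest index with $\lambda_J\le1/(300\beta)$. For $0\le j\le J$, define $y^j(s)\in\mathcal P$ by
\[
y^j_q(s)=\sigma(\lambda_js_q-\tau_j(s)),
\]
where $\tau_j(s)$ is the unique number for which the coordinates sum to $K$. The lottery $y^0$ is uniform, and the lotteries favor high scores more sharply as $j$ grows.

Let $\epsilon_j=60\beta\lambda_j$ for $0\le j\le J$, and let $\epsilon_{J+1}=0$. Set $\rho_j=\epsilon_j+\epsilon_{j+1}$ for $j<J$, and $\rho_J=1-\sum_{j<J}\rho_j$. Since $\sum_{j=0}^J(\epsilon_j+\epsilon_{j+1})\le4\epsilon_J\le4/5$, we have
\begin{equation}\label{eq:reserve}
\rho_j\ge\epsilon_j+\epsilon_{j+1}\qquad\text{for all }0\le j\le J.
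\end{equation}
With $W_j=\sum_{l\ge j}\rho_l\in[0,1]$, our \emph{target lottery} is
\[
\bar y(s)=\sum_{j=0}^J\rho_jy^j(s)=y^0+\sum_{j=1}^JW_j\big(y^j(s)-y^{j-1}(s)\big).
\]

\paragraph{Flows.}
We express each step in this sum as a flow between pairs of borrowers. For $1\le j\le J$, and suppressing the argument $s$, let
\[
\inn^j_q=(1-y^{j-1}_q)\,y^j_q,\qquad \out^j_q=y^{j-1}_q\,(1-y^j_q).
\]
Then $\inn^j_q-\out^j_q=y^j_q-y^{j-1}_q$, and so both quantities have the same sum $T^j>0$ over $q$. The \emph{reference flow} from $r$ to $q$ is $f^j_{rq}=\out^j_r\,\inn^j_q/T^j$. We have $\sum_rf^j_{rq}=\inn^j_q$ and $\sum_rf^j_{qr}=\out^j_q$, which gives
\begin{equation}\label{eq:target}
\bar y_q(s)=\frac{K}{m+K}+\sum_{j=1}^JW_j\sum_{r\in M^+}\big(f^j_{rq}(s)-f^j_{qr}(s)\big).
\end{equation}

The mechanism modifies each flow according to the declared stakes. For $q,r\in M^+$, let
\[
D_{qr}=\{i:\hat b_{iq}\ne\hat b_{ir}\},\qquad A_{qr}=\sum_{i\in N}w_i\sgn(\hat b_{iq}-\hat b_{ir}).
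\]
Let $s^{qr}$ be the vector of aggregate beliefs after the \emph{entire} belief report of each $i\in D_{qr}$ is replaced by the zero vector. Define
\begin{align}
F^j_{rq}(\hat\theta)&=e^{9\lambda_jA_{qr}}\,f^j_{rq}(s^{qr}),\label{eq:flow}\\
z_q(\hat\theta)&=\frac{K}{m+K}+\sum_{j=1}^JW_j\sum_{r\in M^+}\big(F^j_{rq}(\hat\theta)-F^j_{qr}(\hat\theta)\big).\label{eq:z}
\end{align}

Call the reports \emph{admissible} if every $D_{qr}$ has weight at most $3\beta$. At a dispersed profile every $D_{qr}$ has weight at most $2\beta$. Since $w_i\le\beta$, such a profile remains admissible after any deviation by one recommender. Lemma~\ref{lem:feasible} below shows that $z(\hat\theta)\in\mathcal P$ for admissible reports.

\begin{definition}[Pairwise flow mechanism]
Fix $\alpha>0$.
\begin{itemize}
\item Main lottery, with probability $1-\beta$: if the reports are admissible, lend according to $z(\hat\theta)$, and otherwise make no loans. There are no payments.
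\item Test lottery, with probability $\beta$: draw $i\in N$ and $q\in M$ uniformly, and toss a fair coin.
\begin{itemize}
\item Heads: lend to $q$ alone, and pay $i$ the amount $\alpha\big(1-(\hat p_{iq}-o_q)^2\big)$.
\item Tails: lend to $q$ alone with probability $\pi=\sigma(\hat b_{iq}/\alpha)$, and otherwise to no one. Pay $i$ the amount $\alpha h(\pi)$.
\end{itemize}
\end{itemize}
\end{definition}

\subsection{Feasibility and Strict Incentive Compatibility}

We first show that the reference flows are stable in a multiplicative sense.

\begin{lemma}\label{lem:stable}
If $\|s-s'\|_\infty\le\delta$, then $e^{-9\lambda_j\delta}\le f^j_{rq}(s')/f^j_{rq}(s)\le e^{9\lambda_j\delta}$ for all $1\le j\le J$ and all $q,r$.
\end{lemma}
\begin{proof}
We have $|\tau_j(s)-\tau_j(s')|\le\lambda_j\delta$, since otherwise all coordinates of $y^j$ would move strictly in the same direction while keeping the same sum. The argument of $\sigma$ therefore changes by at most $2\lambda_j\delta$. Both $\ln\sigma$ and $\ln(1-\sigma)$ are $1$-Lipschitz, so $\ln y^j_q$ and $\ln(1-y^j_q)$ change by at most $2\lambda_j\delta$. The same holds at level $j-1$, where $\lambda_{j-1}\le\lambda_j/2$. Hence the logarithms of $\inn^j_q$, $\out^j_r$ and $T^j$ each change by at most $3\lambda_j\delta$.
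\end{proof}

\begin{lemma}\label{lem:feasible}
For admissible reports and $s=B(\hat p)$, every $q\in M^+$ satisfies
\[
|z_q(\hat\theta)-\bar y_q(s)|\le\min\{\bar y_q(s),\,1-\bar y_q(s)\}.
\]
Consequently, $z(\hat\theta)\in\mathcal P$ and $\Reg(z(\hat\theta),s)\le2\Reg(\bar y(s),s)$.
\end{lemma}
\begin{proof}
Admissibility gives $\|s^{qr}-s\|_\infty\le3\beta$ and $|A_{qr}|\le3\beta$. By Lemma~\ref{lem:stable}, the ratio $F^j_{rq}/f^j_{rq}(s)$ lies in $[e^{-u},e^{u}]$ for $u=54\beta\lambda_j\le0.18$. In this range $e^u-1\le10u/9=\epsilon_j$, and so $|F^j_{rq}-f^j_{rq}(s)|\le\epsilon_jf^j_{rq}(s)$. Comparing \eqref{eq:target} with \eqref{eq:z},
\[
|z_q-\bar y_q|\le\sum_{j=1}^J\epsilon_j(\inn^j_q+\out^j_q).
\]
By definition, $\inn^j_q+\out^j_q\le y^{j-1}_q+y^j_q$. By \eqref{eq:reserve}, the right-hand side above is then at most
\[
\sum_{j=0}^J(\epsilon_j+\epsilon_{j+1})\,y^j_q\le\sum_{j=0}^J\rho_jy^j_q=\bar y_q.
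\]
We also have $\inn^j_q+\out^j_q\le(1-y^{j-1}_q)+(1-y^j_q)$, and the same calculation gives the bound $1-\bar y_q$.

Thus $0\le z_q\le2\bar y_q$ and $0\le1-z_q\le2(1-\bar y_q)$. The flows cancel when \eqref{eq:z} is summed over $q$, so $z\in\mathcal P$. The bound on regret follows from \eqref{eq:reg}.
\end{proof}

\begin{theorem}\label{thm:ic}
For any $K\le m$, any weights with $\max_iw_i\le\beta$, and any $\alpha>0$, the pairwise flow mechanism is strict EPIC on $\beta$-dispersed profiles and has budget $\alpha$.
\end{theorem}
\begin{proof}
At most one payment is made, and it lies in $[0,\alpha]$. Fix a dispersed profile and a recommender $i$, with the others reporting truthfully. The reports are admissible whatever $i$ says. Her utility from the main lottery is
\begin{equation}\label{eq:utility}
b_i\cdot z=\frac{K}{m+K}\sum_qb_{iq}+\sum_{j=1}^JW_j\sum_{q,r\in M^+}(b_{iq}-b_{ir})\,F^j_{rq}.
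\end{equation}
Fix $j$, $q$ and $r$, and let $\varphi>0$ be the value of $F^j_{rq}$ when $i$ reports zero beliefs and zero stakes. By \eqref{eq:flow}, there are three cases for her report:
\begin{enumerate}
\item If $\hat b_{iq}>\hat b_{ir}$, then $F^j_{rq}=e^{9\lambda_jw_i}\varphi$.
\item If $\hat b_{iq}<\hat b_{ir}$, then $F^j_{rq}=e^{-9\lambda_jw_i}\varphi$.
\item If $\hat b_{iq}=\hat b_{ir}$, then her beliefs move each coordinate of $s^{qr}$ by at most $w_i$. By Lemma~\ref{lem:stable}, $F^j_{rq}$ lies between the two preceding values.
\end{enumerate}
A truthful report thus maximizes $F^j_{rq}$ when $b_{iq}>b_{ir}$, and minimizes it when $b_{iq}<b_{ir}$. It maximizes every term of \eqref{eq:utility} at once.

In the test lottery her report matters only when she is drawn. On heads, her stake does not affect the comparison between reports, and her expected payment is uniquely maximized at $\hat p_{iq}=p_{iq}$. On tails her utility is $b_{iq}\pi+\alpha h(\pi)$. This is strictly concave in $\pi$ with maximizer $\sigma(b_{iq}/\alpha)$, and so it is uniquely maximized at $\hat b_{iq}=b_{iq}$. Every borrower and each side of the coin has positive probability. Hence any misreport strictly lowers her utility.
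\end{proof}

The belief of an interested recommender is elicited truthfully as well, including her belief about her own friends.

\subsection{Regret of the Pairwise Flow Mechanism}

\begin{theorem}\label{thm:upper}
For any $K\le m$, $c\in[0,1]$, $\alpha>0$, and weights with $\max_iw_i\le\beta$, the worst-case regret of the pairwise flow mechanism on $\beta$-dispersed profiles is at most
\[
K\min\{1,\ 4300\,\beta\ln(em/K)\}.
\]
\end{theorem}
\begin{proof}
Regret never exceeds $K$. If $J=0$ then $\beta>1/300$ and there is nothing more to prove, so assume $J\ge1$. Fix a dispersed profile, let $s=B(p)$, and write $R_j=\Reg(y^j(s),s)$. For $y\in\mathcal P$, let $H(y)=\sum_qh(y_q)$. By concavity,
\[
0\le H(y)\le H(y^0)\le K\ln\frac{e(m+K)}{K}\le1.7\,K\ln\frac{em}{K}.
\]
The first-order conditions show that $y^j(s)$ maximizes the concave function $H(y)-\lambda_j\Reg(y,s)$ over $\mathcal P$. Let $\Gamma_j$ be the maximum. Then $\Gamma_0=H(y^0)$, and $\Gamma_j\ge0$ because some $y$ has zero regret. Evaluating the objective of level $j-1$ at $y^j$ gives
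\[
\Gamma_{j-1}\ge\Gamma_j+(\lambda_j-\lambda_{j-1})R_j\ge\Gamma_j+\tfrac12\lambda_jR_j.
\]
Summing, $\sum_{j=1}^J\lambda_jR_j\le2H(y^0)$.

We have $\rho_0=60\beta$, and $\rho_j=180\beta\lambda_j$ for $1\le j<J$. By the maximality of $J$, we also have $\rho_J\le1<600\beta\lambda_J$. Therefore
\[
\Reg(\bar y(s),s)=\sum_{j=0}^J\rho_jR_j\le60\beta K+1200\beta H(y^0)\le2100\,\beta K\ln\frac{em}{K}.
\]
By Lemma~\ref{lem:feasible}, the main lottery has at most twice this regret. The test lottery adds at most $\beta K$.
\end{proof}

\subsection{A Matching Lower Bound}

The main lottery uses only the signs of differences between stakes, and it makes no payments. One might hope to do better by using the sizes of stakes, or by paying large rewards for accurate predictions. Our second main result rules out an improvement in the rate.

\begin{theorem}\label{thm:lower}
Let $1\le K\le m$, $0<c<1$, $w_i=1/n$ and $n\ge5\cdot10^4/\beta^2$. Every weak EPIC mechanism with bounded payments has worst-case regret at least
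\[
\frac{\min\{c,1-c\}}{1.2\cdot10^5}\ K\min\{1,\ \beta\ln(em/K)\}.
\]
\end{theorem}

The proof has three steps. We remove the payments, bound the influence of a group of recommenders, and then construct a distribution of profiles on which this influence is insufficient.

\begin{lemma}\label{lem:nomoney}
For any weak EPIC mechanism with bounded payments, there is an allocation rule $x$, with no greater worst-case regret, such that $b_i\cdot x(\theta)\ge b_i\cdot x(\hat\theta_i,\theta_{-i})$ for all dispersed $\theta$, all $i$, and all $\hat\theta_i$.
\end{lemma}
\begin{proof}
For $l=1,2,\ldots$, let $x^l$ be the rule that multiplies all reported stakes by $l$ and then runs the given mechanism. Scaling preserves dispersion and does not change the lender's objective, so $x^l$ obeys the same regret bound. By weak EPIC, it satisfies the required inequalities up to an error of $2P/l$. Allocation rules form a product of copies of the compact set $\{x\in[0,1]^m:\sum_qx_q\le K\}$, so the sequence has a cluster point in the product topology. Each incentive or regret inequality is a closed condition on at most two profiles. The cluster point therefore satisfies all of them exactly.
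\end{proof}

From now on $x$ is this rule. Fix $k$ disjoint \emph{groups} of recommenders with total weight at most $\beta$. Give all other recommenders zero stakes and fixed beliefs. The profile is then dispersed whatever the groups report. We use the following property:
\begin{quote}
$(*)$ If all members of some collection of groups have the same stake vector $b$, then no joint change in their reports increases $b\cdot x$.
\end{quote}
Indeed, we can restore their true reports one recommender at a time, and each step weakly increases $b\cdot x$ by Lemma~\ref{lem:nomoney}.

We write a stake vector $b$ for the type with stakes $b$ and belief $c$ about every borrower. Take vectors $\nu,g\in\mathbb R^m$. Suppose that one collection of groups has type $\nu+ug$, that a disjoint and possibly empty collection has type $-(\nu+vg)$, and that all other reports are fixed. Let $X(u,v)=\nu\cdot x$ and $Y(u,v)=g\cdot x$. By $(*)$, for all real $u,u',v,v'$,
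\begin{equation}\label{eq:plane}
\begin{aligned}
X(u,v)+uY(u,v)&\ge X(u',v)+uY(u',v),\\
X(u,v)+vY(u,v)&\le X(u,v')+vY(u,v').
\end{aligned}
\end{equation}
The next lemma collects what we need about such functions. Its proof is in the Appendix.

\begin{lemma}\label{lem:plane}
Suppose that $X,Y:\mathbb R^2\to\mathbb R$ satisfy \eqref{eq:plane} and that $|Y|\le K$.
\begin{enumerate}
\item[(a)] $Y$ is nondecreasing in $u$ and nonincreasing in $v$.
\item[(b)] If $I$ and $I'$ are disjoint compact intervals and $u,u'\in I$, then $Y(u,v)-Y(u',v)$ is the same for all $v\in I'$.
\item[(c)] For every positive integer $L$, $\ \sum_{j=1}^L\big(Y(j+1,j)-Y(j,j+1)\big)\le32K$.
\end{enumerate}
\end{lemma}

For a stake vector $\mu$ and $1\le t\le k$, let $x^{\mu}_t(b,\vartheta)$ be the allocation when groups $1,\ldots,t-1$ have type $b$, group $t$ has type $\vartheta$, and groups $t+1,\ldots,k$ have type $\mu$. The following lemma bounds the total influence of the groups when each is placed between two opposed camps.

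\begin{lemma}\label{lem:influence}
There is a finitely supported distribution of $\mu$, depending only on $m$ and $k$, such that for every $g\in\{-1,1\}^m$ and every type $\vartheta$,
\[
\sum_{t=1}^k\EX_\mu\big[g\cdot x^\mu_t(-\mu,\vartheta)-g\cdot x^\mu_t(-\mu,\mu)\big]\le3K.
\]
\end{lemma}
\begin{proof}
Let $\mu=\sum_{g'\in\{-1,1\}^m}\xi_{g'}\,g'$, where the $\xi_{g'}$ are independent and uniform on $\{1,\ldots,32k\}$. Fix $g$, and write $G_t(b,\vartheta)=g\cdot x^\mu_t(b,\vartheta)\in[-K,K]$. We split each difference at the intermediate type $\mu+g$.

\textbf{(From $\mu+g$ to $\vartheta$.)} Fix $\mu$ and $\Lambda>1$, and put $\gamma=-\mu+\Lambda g$ and $\eta=\|\mu\|_1/\Lambda$. By $(*)$, a group whose type is $\mu+\Lambda g$ or $\gamma$ cannot raise $g\cdot x$ by more than $\eta$ through any change of report. Hence
\begin{align*}
G_t(-\mu,\vartheta)-G_t(-\mu,\mu+g)
&\le G_t(-\mu,\mu+\Lambda g)-G_t(-\mu,\mu+g)+\eta\\
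&= G_t(\gamma,\mu+\Lambda g)-G_t(\gamma,\mu+g)+\eta\\
&\le G_t(\gamma,\gamma)-G_t(\gamma,\mu)+2\eta.
\end{align*}
The equality is Lemma~\ref{lem:plane}(b) with $\nu=\mu$, where group $t$ has $u\in[1,\Lambda]$ and groups $1,\ldots,t-1$ have $v\in[-\Lambda,0]$. The last line also uses Lemma~\ref{lem:plane}(a). Since $G_t(\gamma,\gamma)=G_{t+1}(\gamma,\mu)$ for $t<k$, the sum over $t$ telescopes. Letting $\Lambda\to\infty$,
\begin{equation}\label{eq:far}
\sum_{t=1}^k\big(G_t(-\mu,\vartheta)-G_t(-\mu,\mu+g)\big)\le2K.
\end{equation}

\textbf{(From $\mu$ to $\mu+g$.)} Fix $t$ and all coefficients other than $\xi=\xi_g$, so that $\mu=\nu+\xi g$ for a fixed $\nu$. Define $Y(u,v)$ by giving groups $t,\ldots,k$ the type $\nu+ug$, and groups $1,\ldots,t-1$ the type $-(\nu+vg)$. By Lemma~\ref{lem:plane}(a),
\[
G_t(-\mu,\mu)=Y(\xi,\xi)\ge Y(\xi,\xi+1).
\]
Part (a), applied to groups $t+1,\ldots,k$ alone, also shows that moving these groups from $\mu$ to $\mu+g$ weakly raises $g\cdot x$. Thus $G_t(-\mu,\mu+g)\le Y(\xi+1,\xi)$. Averaging over $\xi$ and using Lemma~\ref{lem:plane}(c),
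\[
\EX_\mu\big[G_t(-\mu,\mu+g)-G_t(-\mu,\mu)\big]\le\frac{32K}{32k}=\frac Kk.
\]
Summing over $t$ and adding \eqref{eq:far} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\kappa=\min\{c,1-c\}$, and set
\[
\ell=\min\big\{1+\lfloor\log_{11}(m/K)\rfloor,\ \lceil1/\beta\rceil\big\},\qquad d=\Big\lceil\frac{144}{\beta\ell}\Big\rceil,\qquad k=144d,\qquad n_0=\ell d^2.
\]
Then $k\le\beta n_0$. Since $\beta\ell\le2$, we also have $d\le146/(\beta\ell)$, and so $n_0+k-1\le2n_0\le n$. Form $n_0+k-1$ disjoint \emph{blocks}, each with $\lfloor n/(n_0+k-1)\rfloor$ recommenders. The weight $\omega$ of a block lies in $[1/(4n_0),1/n_0]$, so any $k$ blocks have total weight at most $\beta$. Any remaining recommenders have no stakes and belief $c$ about every borrower.

\textbf{(A random profile.)} Independently draw a uniformly random ordered list of $k$ distinct blocks, a uniform position $t\in\{1,\ldots,k\}$, and a vector $\mu$ as in Lemma~\ref{lem:influence}. The listed blocks before position $t$ have type $-\mu$, and those after it have type $\mu$. Call the other $n_0$ blocks \emph{informed}. They include the block in position $t$. Each informed block $a$ has no stakes and has beliefs $c+\kappa g_{aq}$, where the $g_{aq}$ are independent uniform signs. The profile is dispersed, and
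\[
B_q(p)-c=\kappa\omega S_q,\qquad\text{where }S_q=\sum_{a\text{ informed}}g_{aq}.
\]

\textbf{(Profit of the rule.)} Let $g$ be the sign vector of the block in position $t$. Condition on the list and on the signs of the unlisted blocks, and apply Lemma~\ref{lem:influence} with the listed blocks as groups and with $\vartheta$ the informed type determined by $g$. The allocation $x^\mu_t(-\mu,\mu)$ is independent of $g$, so its inner product with $g$ has mean zero. Averaging over $g$ and $t$ gives $\EX[g\cdot x]\le3K/k$.

Conditional on the profile, the block in position $t$ is uniformly distributed among the informed blocks. The expected profit of the rule is therefore
\[
\kappa\omega\,\EX\Big[\sum_{a\text{ informed}}g_a\cdot x\Big]=\kappa\omega n_0\,\EX[g\cdot x]\le\kappa\omega n_0\frac{3K}{k}=\kappa\omega K\frac{\ell d}{48}.
\]

\textbf{(Profit of the benchmark.)} A sum $Z$ of $d^2$ independent uniform signs has $\EX Z^2=d^2$ and $\EX Z^4\le3d^4$. The Paley--Zygmund inequality gives $\mathbb P[Z^2\ge d^2/4]\ge3/16$, and by symmetry $\mathbb P[Z\ge d/2]\ge3/32>1/11$. Each $S_q$ is a sum of $\ell$ independent copies of $Z$, so $\mathbb P[S_q\ge\ell d/2]\ge11^{-\ell}$, independently across borrowers.

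By the choice of $\ell$, there are $K$ disjoint batches of $11^{\ell-1}$ borrowers. Each batch contains a borrower with $S_q\ge\ell d/2$ with probability at least $1-e^{-1/11}\ge1/12$. Lending to one such borrower in every batch that has one yields expected profit at least $\kappa\omega K\ell d/24$.

The expected regret is thus at least
\[
\kappa\omega K\frac{\ell d}{48}\ \ge\ \frac{\kappa K}{192\,d}\ \ge\ \frac{\kappa K\beta\ell}{192\cdot146}.
\]
Finally, $1+\lfloor\log_{11}(m/K)\rfloor\ge\max\{1,\log_{11}(m/K)\}\ge\frac14\ln(em/K)$, and so $\beta\ell\ge\frac14\min\{1,\beta\ln(em/K)\}$. Some profile in the finite support of the distribution has at least the expected regret. Since $4\cdot192\cdot146<1.2\cdot10^5$, the theorem follows.
\end{proof}

In these profiles, the recommenders with any stake at all have total weight at most $\beta$. Together with Theorem~\ref{thm:upper}, this shows that a community in which everyone has friends, dispersed across borrowers, is harder by at most a constant factor than one in which a $1-\beta$ fraction is entirely disinterested.

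\subsection{Relation to Earlier Impossibility Results}

\citet{WYP} and \citet[Theorem~1]{Cowgill} prove their impossibility results for mechanisms that ask only for beliefs. The pairwise flow mechanism also asks for stakes. Once a recommender has declared them truthfully, \eqref{eq:utility} shows that her belief report moves probability only between borrowers among whom she is indifferent. The scoring rule then has no competing incentive to overcome, which is why any positive budget suffices.

\citet{CKRS} show that strictly proper decision markets must randomize with full support. \citet{YDP} avoid this requirement by relying on a recommender's uncertainty about the reports of others. Our strictness is ex post, and the test lottery supplies the randomization. Theorem~\ref{thm:det} shows that with stakes and a liquidity constraint, randomization can be necessary even for weak EPIC.

\subsection{Nonlinear Belief Aggregation}

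The proofs of Theorems~\ref{thm:ic} and~\ref{thm:upper} use only two properties of the aggregator: scores lie in $[0,1]$, and recommender $i$ can change each score by at most $w_i$. Both theorems therefore hold for every aggregator with these properties, provided that $\max_iw_i\le\beta$ and dispersion is measured with these same $w_i$. The aggregator need not be linear or monotone, and the $w_i$ need not sum to one.

\section{Conclusion}\label{sec:conclusion}

A lender can obtain exactly truthful reports from recommenders whose private stakes far exceed any reward on offer, provided that few of them have a stake in the same borrower. For large communities of equally weighted recommenders and a fixed interior profit threshold, the unavoidable worst-case loss per loan under ex post incentive compatibility is of order $\min\{1,\beta\ln(em/K)\}$. This rate can be attained with an arbitrarily small budget, and no finite budget improves on it.

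Several questions remain. Our constants would have to be reduced substantially before the guarantee is useful at the scale of a village. The mechanism needs to know $\beta$, and we do not claim truthfulness at profiles that violate this bound. The lower bound does not cover small communities or Bayesian solution concepts. Finally, kickbacks from borrowers fit within the model as stakes, but side payments among recommenders and the cost of acquiring information do not.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:plane}}

\begin{proof}
\textbf{(a)} Let the first argument rise from $u$ to $u'$ with $v$ fixed, and write $\Delta X$ and $\Delta Y$ for the changes in $X$ and $Y$. The first inequality of \eqref{eq:plane}, used at both points, gives $u\,\Delta Y\le-\Delta X\le u'\,\Delta Y$. Hence $\Delta Y\ge0$. If instead the second argument rises from $v$ to $v'$, the second inequality gives $v'\,\Delta Y\le-\Delta X\le v\,\Delta Y$, and hence $\Delta Y\le0$. These inequalities also show that whenever a single argument moves, in either direction,
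\begin{equation}\label{eq:mvt}
\Delta X=-\zeta\,\Delta Y\quad\text{for some $\zeta$ between the old and new values of that argument.}
\end{equation}

\textbf{(b)} For fixed $v$, the function $u\mapsto X(u,v)+uY(u,v)$ is a maximum of affine functions, with subgradient $Y(u,v)$. Its increments are therefore integrals of the monotone function $Y(\cdot,v)$. In the same way, $v\mapsto X(u,v)+vY(u,v)$ is concave, and its increments are integrals of $Y(u,\cdot)$.

Let $u_0$ and $v_0$ be the left endpoints of $I$ and $I'$. Define the mixed difference
\[
\tilde Y(u,v)=Y(u,v)-Y(u_0,v)-Y(u,v_0)+Y(u_0,v_0),
\]
and define $\tilde X$ likewise. The first integral formula can be written as
\[
X(u,v)-X(u_0,v)+u\big(Y(u,v)-Y(u_0,v)\big)=\int_{u_0}^u\big(Y(a,v)-Y(u_0,v)\big)\,da.
\]
Subtract the same identity at $v_0$, and argue symmetrically for the second argument. This gives
\[
\tilde X(u,v)+u\tilde Y(u,v)=\int_{u_0}^u\tilde Y(a,v)\,da,\qquad
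\tilde X(u,v)+v\tilde Y(u,v)=\int_{v_0}^v\tilde Y(u,a)\,da.
\]
Taking the difference of these two equations yields
\[
\operatorname{dist}(I,I')\ \sup_{I\times I'}|\tilde Y|\ \le\ (|I|+|I'|)\ \sup_{I\times I'}|\tilde Y|.
\]
The supremum is finite, so $\tilde Y$ vanishes on $I\times I'$ whenever $|I|+|I'|<\operatorname{dist}(I,I')$. In general, cut $I$ and $I'$ into finitely many intervals, each shorter than half of $\operatorname{dist}(I,I')$. Mixed differences are additive over the resulting rectangles, and they vanish within each one.

\textbf{(c)} For an integer $j$, consider the following closed path of eight moves, with every point translated by $(j,j)$:
\[
(1,0)\to(3,0)\to(3,2)\to(2,2)\to(2,3)\to(0,3)\to(0,1)\to(1,1)\to(1,0).
\]
Let $\Delta_e$ be the change in $Y$ on move $e$, and let $j+\zeta_e$ be the number given by \eqref{eq:mvt}, so that $\zeta_e\in[0,3]$. The changes in $X$ and in $Y$ each sum to zero around the path. Hence $\sum_{e=1}^8(\zeta_e-1)\Delta_e=0$.

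On moves 3 and 4 we have $\Delta_e\le0$ and $\zeta_e\ge2$, so $(\zeta_e-1)\Delta_e\le\Delta_e$. On moves 7 and 8 we have $\Delta_e\ge0$ and $\zeta_e\le1$, so $(\zeta_e-1)\Delta_e\le0$. It follows that
\begin{equation}\label{eq:loop}
Y(j+3,j+2)-Y(j+2,j+3)=-\Delta_3-\Delta_4\le2\big(|\Delta_1|+|\Delta_2|+|\Delta_5|+|\Delta_6|\big).
\end{equation}

Now let $j$ range over $-1,\ldots,L-2$, and put $Q=L+2$. Moves 1, 2, 5 and 6 do not meet the diagonal, so (a) and (b) give
\begin{align*}
|\Delta_1|&=Y(j+3,-Q)-Y(j+1,-Q),& |\Delta_2|&=Y(Q,j)-Y(Q,j+2),\\
|\Delta_5|&=Y(j+2,Q)-Y(j,Q),& |\Delta_6|&=Y(-Q,j+1)-Y(-Q,j+3).
\end{align*}
When summed over $j$, each of these telescopes to at most $4K$. Summing \eqref{eq:loop} therefore gives the bound $2\cdot4\cdot4K=32K$.
\end{proof}

\end{document}
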